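# Kernel ridge regression beyond the polynomial barrier with product kernels and tuned scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n\approx d^{\alpha}$ observations in dimension $d$, kernel ridge regression with the usual rotation-invariant kernels learns only polynomials of bounded degree. Product Matérn kernels, including the $\ell_1$ Laplace kernel, are just as standard but are not rotation invariant. We determine what they learn when the scale and the penalty are chosen optimally, even as functions of the data. For independent coordinates and non-integer $\alpha$, the best risk is asymptotically the squared distance from the signal to an explicit subspace. A generic function of $k$ variables has sample-size threshold $d^k$ when the kernel smoothness is $\nu<1$, and $d^{\lfloor k\nu\rfloor}$ when $\nu=3/2,5/2,\ldots$. For these smoother kernels and odd $k$, the conventional scale raises the threshold by a factor $\sqrt d$. We also show that the $\ell_1$ Laplace kernel, with an explicit scale and truncated predictions, attains the minimax rate over Sobolev interaction models of order $k$. This bound holds for all $n$, all $d$ and every design distribution, with a constant that depends only on $k$.

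**KEY WORDS:** Additive model; Flat limit; Functional ANOVA; High-dimensional regression; Matérn kernel.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ satisfying

$$Y=f(X)+\varepsilon,\qquad X\in[0,1]^d,\qquad \mathbb E(\varepsilon\mid X)=0. \tag{1}$$

We estimate $f$ by kernel ridge regression with the product kernel

$$K_\theta(x,z)=\prod_{r=1}^d\kappa\big(\theta(x_r-z_r)\big), \tag{2}$$

where $\kappa$ is a univariate correlation function and $\theta>0$ is a single scale parameter. Such kernels are the customary choice in computer experiments [19]. Taking $\kappa(t)=e^{-|t|}$ gives the $\ell_1$ Laplace kernel $\exp(-\theta\|x-z\|_1)$.

The high-dimensional theory of kernel ridge regression centers on a negative result. El Karoui (2010) showed that smooth inner-product and distance kernels act linearly when $n\asymp d$ [5]. Ghorbani, Mei, Misiakiewicz, and Montanari (2021) proved that inner-product kernels on the sphere fit only the projection of $f$ onto polynomials of degree $m$ when $n$ lies well between $d^m$ and $d^{m+1}$ [7]. Donhauser, Wu, and Yang (2021) traced this *polynomial barrier* to rotation invariance, and showed that it persists for many designs and bandwidth scalings [3]. Mei, Misiakiewicz, and Montanari (2022) and Misiakiewicz and Saeed (2024) expressed the risk of a prescribed kernel through its spectrum, under conditions on its eigenfunctions [13, 15]. Zhou, Li, Cheng, and Lin (2026) carried the large-dimensional analysis over to a family of product kernels [25].

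The usual way to learn non-polynomial signals in high dimensions is to build additivity or a low interaction order into the kernel [4, 11, 12]. The effect of changing only the scale has been studied for fixed samples [2] and in fixed dimension [18, 20]. Two questions remain. Can an unmodified kernel of the form (2) pass the polynomial barrier and match estimators designed for low-order interactions? And what is the best that scale tuning can achieve? We know of no earlier answer to either.

Three difficulties arise. First, a lower bound for tuned estimators must hold for all scales at once, from nearly diagonal to arbitrarily ill-conditioned kernel matrices. Second, univariate norm equivalences cannot simply be multiplied, since their constants would be raised to the power $d$. Third, sending $\theta$ to zero too quickly removes the penalty from infinite-dimensional spaces of low-order interactions, which then fit the noise.

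We answer both questions for the half-integer Matérn kernels and the powered exponential kernels. The polynomial barrier is replaced by one in which the degree in each coordinate is capped at $\max(\nu,1)$, where $\nu$ is the smoothness of $\kappa$. No tuning rule passes this barrier, and an explicit rule that does not depend on the signal reaches it. For $\nu<1$ only the number of interacting variables matters. For the exponential kernel we also obtain the exact minimax rate, including its dependence on $d$ and its logarithmic factor. The main device for the barrier is to keep the leading univariate eigenfunction exact, and to allow constant factors only in the boundedly many other coordinates of each term.

Section 2 gives the finite-sample results and Section 3 the high-dimensional limit. Section 4 works out examples, and Section 5 lists what remains open. All proofs are in the Appendix.

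## 2 Finite-sample risk with long correlation ranges

Let $\|\cdot\|_\theta$ be the norm of the reproducing kernel Hilbert space (RKHS) of $K_\theta$. The estimator $\hat f_{\theta,\rho}$ minimizes $\sum_i(Y_i-g(X_i))^2+\rho\|g\|_\theta^2$. With $\mathbf R=(K_\theta(X_i,X_l))_{i,l}$ and $y=(Y_1,\ldots,Y_n)'$,

$$\hat f_{\theta,\rho}(x)=\big(K_\theta(x,X_1),\ldots,K_\theta(x,X_n)\big)(\mathbf R+\rho \mathbf I)^{-1}y .$$

In this section $\kappa(t)=e^{-|t|}$ and $|Y|\le1$. Write $\bar f_{\theta,\rho}$ for the estimator truncated to $[-1,1]$, and $\mathcal L(g)=\mathbb E(Y-g(X))^2$.

For a function $g_S$ of the coordinates in $S\subset\{1,\ldots,d\}$, let $\|g_S\|_{\rm mix}^2=\sum_{A\subset S}\int(\partial_Ag_S)^2dx_S$, where $\partial_A$ differentiates once in each coordinate of $A$. The interaction model of order $k$ is

$$\mathcal F_{k,d}=\Big\{\sum_{|S|\le k}g_S:\ \sum_{|S|\le k}\|g_S\|^2_{\rm mix}\le1\Big\}.$$

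Define

$$\tau=\min\Big\{1,\Big(\frac{d^k\ell^{\,k-1}}{n}\Big)^{2/3}\Big\},\qquad \ell=\log\Big(e+\frac n{d^k}\Big),\qquad L=\log\frac e\tau .$$

**Theorem 1.** *Let $1\le k\le d$ and $n\ge1$, and take*

$$\theta=\max\Big\{\frac{\sqrt\tau}{d},\frac1{(dL)^2}\Big\},\qquad \rho=(n+1)\,\tau\,\theta^k. \tag{3}$$

*For every distribution of $(X,Y)$ on $[0,1]^d\times[-1,1]$,*

$$\mathbb E\,\mathcal L(\bar f_{\theta,\rho})-\inf_{g\in\mathcal F_{k,d}}\mathcal L(g)\le C_k\tau,$$

*where $C_k$ depends only on $k$.*

**Theorem 2.** *There is $c_k>0$ with the following property. For all $d\ge k$, all $n\ge1$ and every estimator $\tilde f$, some distribution with uniform $X$ and $Y\in\{-1,1\}$ satisfies*

$$\mathbb E\,\mathcal L(\tilde f)-\inf_{g\in\mathcal F_{k,d}}\mathcal L(g)\ge c_k\tau .$$

The order need not be known. If $f\in\mathcal F_{k,d}$, fit the orders up to $\min(d,\lceil\log_2n\rceil)$ on half of the sample and select on the other half. By [8, Theorem 7.1], this costs a constant factor and an additive $O(n^{-1}\log\log n)$, so the rate is unchanged.

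For fixed $d$, Lin (2000) obtained the rate $\tau$ with a penalty constructed for the given order [12]. Mu, Xiong, and Shen (2026) characterized training-point consistency of the exponential product kernel on grids in fixed dimension, using a squared-norm bound of order $\theta^{-d}$ [18]. On $\mathcal F_{k,d}$ we prove a bound of order $\theta^{-k}$, with a constant free of $d$.

## 3 High-dimensional consistency with tuned scales

Now $d\to\infty$, and both $n$ and $f$ may depend on $d$. The estimator is not truncated, and $\|\cdot\|$ is the $L_2$ norm of the design distribution.

**Definition 1.** The kernel family (2) is *consistent for $f$* if some choice of $\theta>0$ and $\rho\ge0$, possibly depending on the data, gives $\|\hat f_{\theta,\rho}-f\|\to0$ in probability.

**Assumption 1.** The coordinates of $X$ are independent with a fixed law $Q$, whose density on $[0,1]$ is bounded above and away from zero.

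**Assumption 2.** $\kappa(t)=\int e^{i\omega t}s(\omega)d\omega$ for an even probability density $s(\omega)\asymp(1+|\omega|)^{-2\nu-1}$, where $\nu\in(0,1)\cup\{3/2,5/2,\ldots\}$.

This covers every half-integer Matérn kernel, as well as $\kappa(t)=\exp(-|t|^{2\nu})$ for $0<\nu<1$.

Let $p_0=1,p_1,\ldots$ be the orthonormal polynomials of $Q$. For $\boldsymbol j\in\{0,1,\ldots\}^d$ put $p_{\boldsymbol j}(x)=\prod_rp_{j_r}(x_r)$, and expand $f=\sum c_{\boldsymbol j}p_{\boldsymbol j}$.

**Assumption 3.** $\sup_d\mathbb EY^2<\infty$, and $\sup_d\sum_{\max_rj_r>J}c_{\boldsymbol j}^2\to0$ as $J\to\infty$.

The second condition holds for every fixed square-integrable function of finitely many coordinates. By Jackson's inequality in each coordinate, it also holds when $\mathbb E|\nabla f(X)|^2$ is bounded. The noise may be zero.

Define the *capped degree* and the corresponding approximation error by

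$$w_j=\min\{j,\max(\nu,1)\},\qquad w(\boldsymbol j)=\sum_{r=1}^dw_{j_r},\qquad E_w(f)=\sum_{w(\boldsymbol j)\ge w}c_{\boldsymbol j}^2 .$$

Thus $E_w(f)$ is the squared distance from $f$ to the closed span $V_w$ of $\{p_{\boldsymbol j}:w(\boldsymbol j)<w\}$. For $\nu<1$, the space $V_{m+1}$ consists of all sums of functions of at most $m$ variables.

**Theorem 3.** *Under Assumptions 1–3, fix an integer $m\ge0$ and $\delta>0$, and let $d^{m+\delta}\le n\le d^{m+1-\delta}$. The kernel family is consistent for $f$ if and only if $E_{m+1}(f)\to0$. The risk is determined as follows.*

*(i) The choice*

$$(\theta,\rho)=\begin{cases}\big(d^{-1/(2\nu)},\ nd^{-m}/\log d\big),&\nu<1,\\[2pt] \big(d^{-1},\ nd^{-2m-1}/\log d\big),&\nu\ge3/2,\end{cases} \tag{4}$$

*gives $\|\hat f_{\theta,\rho}-f\|^2\le E_{m+1}(f)+o_P(1)$.*

*(ii) No choice does better:*

$$\inf_{\theta>0,\ \rho\ge0}\|\hat f_{\theta,\rho}-f\|^2\ge E_{m+1}(f)-o_P(1).$$

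The infimum in (ii) is taken after the data are drawn. It therefore covers cross-validation, marginal likelihood, and an oracle that knows $f$.

Put

$$\nu_0=\min(\nu,1),\qquad\gamma=\theta^{2\nu_0}.$$

The conventional scale $\gamma\asymp1/d$ keeps typical correlations away from both $0$ and $1$. For $\nu>1$ it corresponds to the familiar lengthscale $1/\theta\asymp\sqrt d$ [10], whereas (4) uses the lengthscale $d$. The next theorem shows that the difference matters. For a fixed nonzero function of finitely many coordinates, let $w(f)=\max\{w(\boldsymbol j):c_{\boldsymbol j}\ne0\}$.

**Theorem 4.** *Under Assumptions 1–3, let $f$ be such a function and let $n=\lfloor d^\alpha\rfloor$, where $\alpha>0$ and $2\alpha$ is not an integer.*

*(i) The kernel family is consistent for $f$ if and only if $\alpha>\lfloor w(f)\rfloor$.*

*(ii) If the scale is restricted to $\gamma\ge c/d$ for a fixed $c\in(0,1]$, it is consistent for $f$ if and only if $\alpha>w(f)$.*

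Setting $\nu=\infty$ formally turns $w(\boldsymbol j)$ into the total degree, and the limit in Theorem 3 into the one in [7]. For finite $\nu$, every function of $k$ variables has $w(f)\le k\max(\nu,1)$. It can therefore be learned from polynomially many observations, even if it is not a polynomial. The risk formulas in [13, 15] concern a prescribed kernel and its own eigenbasis. Theorem 3 optimizes over all scales and identifies the answer in a basis that does not depend on the scale.

## 4 Examples

The values in this section are exact consequences of Theorems 3 and 4. No simulation is involved.

First take $f(x)=\prod_{r\le k}\sin x_r$. No factor is a polynomial, so $w(f)=k\max(\nu,1)$. The table gives the critical exponent $\alpha$ with a tuned scale and, in parentheses, with the conventional scale.

| Kernel | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Exponential | 1 (1) | 2 (2) | 3 (3) |
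| Matérn 3/2 | 1 (1.5) | 3 (3) | 4 (4.5) |
| Matérn 5/2 | 2 (2.5) | 5 (5) | 7 (7.5) |

Next take

$$f(x)=p_1(x_1)+p_2(x_2)+p_3(x_3)+p_1(x_4)p_1(x_5)+p_3(x_6)p_3(x_7).$$

For $m<\alpha<m+1$, the best limiting risk is the number of terms of capped degree at least $m+1$.

| Kernel | $m=0$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Exponential | 5 | 2 | 0 | 0 | 0 | 0 |
| Matérn 3/2 | 5 | 2 | 1 | 0 | 0 | 0 |
| Matérn 5/2 | 5 | 4 | 1 | 1 | 1 | 0 |
| Best polynomial of degree $m$ | 5 | 4 | 2 | 1 | 1 | 1 |

Both signals are analytic, yet the roughest kernel does at least as well as the others in every column.

## 5 Discussion

In high dimensions, the univariate smoothness of a product kernel decides which interactions it can learn. Kernels with $\nu<1$ recover interactions of order $k$ at the threshold $d^k$, and the exponential kernel does so at the minimax rate. Smoother kernels generally need a higher power of $d$, and scale tuning recovers only the fractional part of that exponent.

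Several cases are not settled here. First, the proof of Theorem 3(ii) applies to every non-integer $\nu$, but we have a matching construction only under Assumption 2. Second, Section 3 assumes independent coordinates and excludes the transition regimes $n=d^{m+o(1)}$. Third, the minimax result is limited to the exponential kernel and first-order mixed smoothness. Finally, the lower bound concerns one common scale. Separate scales for each coordinate can exploit sparsity and are not subject to it.

## Appendix: Proofs

For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. This order is preserved by sums and tensor products. Moreover, $K\preceq CK'$ holds exactly when $\|h\|_{K'}^2\le C\|h\|_K^2$ on the RKHS of $K$ [1]. For a univariate kernel $G$, write $G_S(x,z)=\prod_{r\in S}G(x_r,z_r)$. We also use $\|\cdot\|_\theta$ for the RKHS norm of $\kappa_\theta(x,z)=\kappa(\theta(x-z))$ on $[0,1]$.

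### Proofs in Section 2

Here $C$ and $c$ denote positive constants depending only on $k$, and $B=1/\tau$. Thus $L=1+\log B$, and (3) gives $\theta\le1/d$.

The space $H^1[0,1]$, with squared norm $\int(h^2+h'^2)$, has the kernel $G=\sum_{j\ge1}g_j\otimes g_j$, where

$$g_1=1,\qquad g_{j+1}(x)=\frac{\sqrt2\cos(\pi jx)}{\sqrt{1+\pi^2j^2}}.$$

Note that $g_j^2\le j^{-2}$. The class $\mathcal F_{k,d}$ is the unit ball of the RKHS of $\sum_{|S|\le k}G_S$. The first lemma compares $K_\theta$ with kernels of this form.

**Lemma 1.** *For $\kappa(t)=e^{-|t|}$ and $\theta\le1/d$,*

$$5^{-k-1}\theta^k\sum_{|S|\le k}G_S\ \preceq\ K_\theta\ \preceq\ \sum_S(4\theta)^{|S|}G_S .$$

*Proof.* The univariate norm is

$$\|h\|_\theta^2=\frac{h(0)^2+h(1)^2}2+\frac1{2\theta}\int h'^2+\frac\theta2\int h^2 .$$

Hence $\kappa_\theta=a+G^\circ$, where $a=(1+\theta/2)^{-1}$ and $G^\circ$ is the kernel of the orthogonal complement of the constants.

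A function $h$ in this complement satisfies $h(0)+h(1)+\theta\int h=0$, so it has a zero. Then $\|h\|_{H^1}^2\le2\int h'^2\le4\theta\|h\|_\theta^2$, that is, $G^\circ\preceq4\theta G$. Since $K_\theta=\sum_Sa^{d-|S|}G^\circ_S$, the upper bound follows.

Any $h\in H^1$ decomposes as $h=b+h^\circ$, with $h^\circ$ in the complement and $b$ a weighted average of $h$. We have $b^2\le\sup h^2\le2\|h\|_{H^1}^2$ and $\theta\|h^\circ\|_\theta^2\le\theta\|h\|_\theta^2\le3\|h\|_{H^1}^2$. Therefore $G\preceq5(1+G^\circ/\theta)$.

A set $A$ with $|A|\le k$ has at most $ed^{k-|A|}\le e\theta^{|A|-k}$ supersets of size at most $k$. Consequently,

$$\sum_{|S|\le k}G_S\preceq5^k\sum_{|S|\le k}\sum_{A\subset S}\theta^{-|A|}G_A^\circ\preceq e5^k\theta^{-k}a^{-d}K_\theta .$$

Finally, $ea^{-d}\le e^{3/2}<5$. ∎

We next bound the degrees of freedom. Grouping terms by the number of active coordinates and reducing to the sums $\mathcal S_q$ below follows [18, Lemma 4]. Here we need estimates that are uniform in $q$ and $d$.

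**Lemma 2.** *With the parameters (3), the kernel matrix of any $n+1$ points satisfies*

$$\operatorname{tr}\{\mathbf R(\mathbf R+\rho\mathbf I)^{-1}\}\le CM,\qquad M=d^k\sqrt B\,L^{k-1}.$$

*Proof.* Let $\mathcal S_q(t)=\sum_{j_1,\ldots,j_q\ge1}\min\{1,t/\prod_r j_r^2\}$. We claim that

$$\mathcal S_q(t)\le2^qt,\qquad \mathcal S_q(t)\le4^q\sqrt t\,(1+\log_+t)^{q-1}. \tag{5}$$

The first bound is immediate and implies the second for $t\le1$. For $t>1$ we have $\sum_{j>\sqrt t}t/j^2\le2\sqrt t$, so $\mathcal S_1(t)\le3\sqrt t$. For $q\ge2$, split $\mathcal S_q(t)=\sum_j\mathcal S_{q-1}(t/j^2)$ at $j=\sqrt t$. By induction, the two parts are at most $4^{q-1}\sqrt t(1+\log t)^{q-1}$ and $2^q\sqrt t$. This proves (5).

The trace in the lemma is increasing in $\mathbf R$. If $\mathbf R=\sum_av_av_a'$, it equals $\sum_av_a'(\mathbf R+\rho\mathbf I)^{-1}v_a\le\sum_a\min(1,|v_a|^2/\rho)$. By Lemma 1, the trace is therefore at most

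$$1+\sum_{q\ge1}\frac{4^q}{q!}a_q,\qquad a_q=d^q\mathcal S_q(\theta^{q-k}B).$$

For $q\ge k$ we have $a_q\le4^qM$. This follows from the second bound in (5) when $q=k$ or $\theta=(dL)^{-2}$. It follows from the first when $q>k$ and $\theta=1/(d\sqrt B)$.

For $1\le q<k$, put $u=d^2\theta\ge\max(L^{-2},d/\sqrt B)$. Then $1/\theta\le d\sqrt B\le uB$, and (5) gives

$$a_q\le CM\,(uL^2)^{-(k-q)/2}(1+\log_+u)^{q-1}.$$

This is at most $CM$ because $uL^2\ge\max(1,u)$. Summing over $q$ finishes the proof. ∎

*Proof of Theorem 1.* We use the leave-one-out argument of [6, 17]. Draw $n+1$ observations and let $h_i$ be the diagonal entries of $\mathbf R(\mathbf R+\rho\mathbf I)^{-1}$. Let $e_i$ be the residual at $X_i$ of the fit that omits observation $i$. The residual of the full fit is $(1-h_i)e_i$. After truncation, the leave-one-out loss is at most

$$\min(e_i^2,4)\le(1-h_i)^2e_i^2+8h_i .$$

For any $g$, the full fit has residual sum of squares at most $\sum_i(Y_i-g(X_i))^2+\rho\|g\|_\theta^2$. For $g\in\mathcal F_{k,d}$, Lemma 1 gives $\|g\|_\theta^2\le5^{k+1}\theta^{-k}$. By exchangeability and Lemma 2,

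$$\mathbb E\,\mathcal L(\bar f_{\theta,\rho})\le\mathcal L(g)+5^{k+1}\tau+CM/n .$$

If $\tau<1$, then $n=d^k\ell^{k-1}B^{3/2}$ and $L\le2\ell$, so $M/n\le C\tau$. If $\tau=1$, the claim holds because the loss is at most $4$. ∎

*Proof of Theorem 2.* Let $B'=AB$, where $A$ is a large constant depending on $k$. Consider the orthonormal functions $\prod_{r\in S}\sqrt2\cos(\pi j_rx_r)$ with $|S|=k$, $j_r\ge1$ and $\prod_{r\in S}(1+\pi^2j_r^2)\le B'$.

For $t\ge1$, at least $ct(1+\log t)^{k-1}$ positive integer $k$-tuples have product at most $t$. So there are at least $c\sqrt A\,M$ such functions. The definition of $B$ gives $n\le d^k\ell^{k-1}B^{3/2}$, and hence $\ell\le CL$ and $n/B\le CM$. For large $A$ we can therefore select $N=\lceil11n/B'\rceil$ of them, say $\chi_1,\ldots,\chi_N$.

For $\sigma\in\{-1,1\}^N$, let $g_\sigma=(NB')^{-1/2}\sum_a\sigma_a\chi_a$, which belongs to $\mathcal F_{k,d}$. Let $f_\sigma$ be its truncation to $[-1/2,1/2]$, and let $Y\in\{-1,1\}$ have conditional mean $f_\sigma(X)$.

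Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $16n/(3NB')\le1/2$, and so by total variation at most $1/2$. With $\sigma$ uniform, Assouad's argument gives $\mathbb E\|\tilde f-g_\sigma\|^2\ge1/(4B')$. Since $(g_\sigma-f_\sigma)^2\le4g_\sigma^4$ and $\chi_a^2\le2^k$, we also have $\mathbb E\|g_\sigma-f_\sigma\|^2\le12\cdot4^k/B'^2$. Finally,

$$\mathcal L(\tilde f)-\mathcal L(g_\sigma)\ge\tfrac12\|\tilde f-g_\sigma\|^2-2\|g_\sigma-f_\sigma\|^2 .$$

The right-hand side has mean at least $1/(16B')$ once $A\ge384\cdot4^k$. ∎

### Proofs in Section 3

Constants may now depend on $\kappa$, $Q$ and the fixed numbers $m,w,q$, but not on $d$, $n$ or $\theta$. Let $T$ be the integral operator of $\kappa_\theta$ on $L_2(Q)$, with eigenvalues $\mu_0\ge\mu_1\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. Note that $\gamma^{w_j}=\theta^{2\min(j,\nu)}$.

Assumption 2 gives $1-\kappa(t)\asymp|t|^{2\nu_0}$ for $|t|\le1$. Also $|\kappa(t)|<1$ for $t\ne0$, and $\kappa$ vanishes at infinity. Hence

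$$|\kappa(t)|\le\exp\{-c\min(|t|^{2\nu_0},1)\}. \tag{6}$$

The next lemma collects the univariate estimates. For kernel matrices of fixed size, the corresponding eigenvalue orders appear in [2]. The cutoff and Fourier argument in (c) is as in [18, Lemma 2].

**Lemma 3.** *The following hold for all sufficiently small $\theta$.*

*(a) With a suitable sign of $\phi_0$, we have $1-C\gamma\le\mu_0\le1$ and*

$$|\phi_0-1|\le C\gamma,\qquad|\phi_0(x)-\phi_0(z)|\le C\gamma|x-z|^{\nu_0},\qquad\sum_{j\ge1}\mu_j\phi_j^2\le C\gamma .$$

*(b) $T\preceq C\sum_{j\ge0}\gamma^{w_j}p_j\otimes p_j$. In particular, $\mu_j\le C\gamma^{w_j}$.*

*(c) $\|p_j\|_\theta^2\le C_j\gamma^{-w_j}$ for every $j$.*

*(d) If $\nu\ge3/2$, then $|\phi_j|\le C$ for $j<\nu$, and $\sum_{j>\nu}\mu_j^{1/2}\phi_j^2\le C\gamma^{3/4}$.*

*(e) $\kappa_\theta(x,z)\succeq(1+C\gamma^3)^{-1}\mu_0\,\phi_0(x)\phi_0(z)\{1+c\gamma\,p_1(x)p_1(z)\}$.*

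*Proof.* (a) Since $|\kappa_\theta-1|\le C\gamma$, we have $1-C\gamma\le\mu_0\le1$ and $\mu_0\phi_0=\int\phi_0\,dQ+O(\gamma)$. The normalization of $\phi_0$ then gives $\phi_0=1+O(\gamma)$.

The function $(2-2\kappa_\theta(x,z))^{1/2}$ is a metric bounded by $C\sqrt\gamma|x-z|^{\nu_0}$. The triangle inequality yields $|\kappa_\theta(x,u)-\kappa_\theta(z,u)|\le C\gamma|x-z|^{\nu_0}$, and the eigenvalue equation transfers this bound to $\phi_0$. By Mercer's theorem, the last sum in (a) equals $1-\mu_0\phi_0^2$.

(b) A function with $\|h\|_\theta\le1$ has the form $h(x)=\int e^{i\theta\omega x}a(\omega)s(\omega)d\omega$ with $\int|a|^2s\le1$. The Taylor polynomial of $e^{iu}$ of degree $\lfloor\nu\rfloor$ has error at most $C\min(|u|^{\lfloor\nu\rfloor},|u|^{\lceil\nu\rceil})$. Since $\nu$ is not an integer, the Cauchy–Schwarz inequality shows that on every interval $I\subset[0,1]$ of length $\epsilon$,

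$$\inf_{\deg P<\nu}\ \sup_I|h-P|\le C(\theta\epsilon)^\nu\|h\|_\theta. \tag{7}$$

In the same way, for an integer $j<\nu$, the function $h$ is within $C\theta^j\|h\|_\theta$ of a polynomial of degree less than $j$ on $[0,1]$. So for any $j$, if $u$ is orthogonal to all polynomials of degree less than $j$, then

$$\|T^{1/2}u\|=\sup_{\|h\|_\theta\le1}\langle u,h\rangle\le C\theta^{\min(j,\nu)}\|u\| .$$

Split a general $u$ into its components along $p_j$, $j<\nu$, and one remainder. This gives the operator inequality, and the min–max principle gives the eigenvalue bound.

(c) For any extension $\tilde h$ of $h$ to $\mathbb R$,

$$\|h\|_\theta^2\le C\theta\int|\widehat{\tilde h}(\omega)|^2(1+|\omega|/\theta)^{2\nu+1}d\omega .$$

Let $g(x)=x^l\chi(x)$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[0,1]$. Both $g(x)$ and $\theta^{-l}g(\theta x)$ extend $x^l$. They give the bounds $C_l\theta^{-2\nu}$ and $C_l\theta^{-2l}$, respectively. Use the smaller one for each monomial of $p_j$.

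(d) By (7) and the equivalence of norms on polynomials of bounded degree,

$$h(x)^2\le C\epsilon^{-1}\|h\|^2+C(\theta\epsilon)^{2\nu}\|h\|_\theta^2,\qquad0<\epsilon\le1 .$$

On the span of $\{\phi_j:\mu_j\ge t\}$ we have $\|h\|_\theta^2\le\|h\|^2/t$. Taking $\epsilon=\min\{1,(t/\theta^{2\nu})^{1/(2\nu+1)}\}$ gives

$$\sum_{\mu_j\ge t}\phi_j(x)^2\le C\{1+(\theta^{2\nu}/t)^{1/(2\nu+1)}\}.$$

For $j<\nu$, part (c) and the min–max principle give $\mu_j\ge c\theta^{2\nu}$, so $\phi_j$ is bounded. For $j>\nu$, part (b) gives $\mu_j\le C\theta^{2\nu}$. Summing over dyadic ranges of $\mu_j$ bounds the series by

$$C\theta^\nu\sum_{i\ge0}2^{-i/2+i/(2\nu+1)}\le C\gamma^{3/4}.$$

(e) The Sobolev space $H^{\nu+1/2}(\mathbb R)$ is a Banach algebra. After rescaling and restriction, $\|h_1h_2\|_\theta\le C\|h_1\|_\theta\|h_2\|_\theta$ uniformly in $\theta$.

Put $e_0=\sqrt{\mu_0}\phi_0$ and $e_1=\sqrt{c\gamma}\,e_0p_1$. Then $\|e_0\|_\theta=1$, and by (c), $\|e_1\|_\theta^2\le1/2$ for small $c$. Moreover,

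$$b:=\langle e_0,e_1\rangle_\theta=\sqrt{c\gamma}\int(\phi_0^2-1)p_1\,dQ=O(\gamma^{3/2}).$$

The Gram matrix of $e_0,e_1$ thus has norm at most $1+2b^2$. Equivalently, $e_0\otimes e_0+e_1\otimes e_1\preceq(1+2b^2)\kappa_\theta$. ∎

Part (b) cannot be tensorized as it stands, because its constant also multiplies $p_0\otimes p_0$. A small rotation removes this problem. Say that $g$ has *order at most $q$* if its expansion uses only indices $\boldsymbol j$ with at most $q$ nonzero entries. The number of nonzero entries of $\boldsymbol j$ never exceeds $w(\boldsymbol j)$.

**Lemma 4.** *For sufficiently small $\theta$, there is an orthogonal operator $\mathbf U$ on $L_2(Q^d)$ with the following properties.*

*(a) $\|\mathbf Ug-g\|\le C\gamma\sqrt d\,\|g\|$ for every $g$ of order at most $q$.*

*(b) $\mathbf U^*T^{\otimes d}\mathbf U\preceq\mu_0^d\sum_{\boldsymbol j}(C\gamma)^{w(\boldsymbol j)}p_{\boldsymbol j}\otimes p_{\boldsymbol j}$.*

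*(c) If $g$ uses only indices with $w(\boldsymbol j)\le w$ and $\max_rj_r\le J$, then $\|\mathbf Ug\|_\theta^2\le C_J\mu_0^{-d}\gamma^{-w}\|g\|^2$.*

*Proof.* Write $\phi_0=\cos t+v\sin t$, where $v\perp1$, $\|v\|=1$ and $0\le t\le C\gamma$. Let $Au=\langle u,v\rangle1$, $U=\exp\{t(A^*-A)\}$ and $\mathbf U=U^{\otimes d}$. Then $U1=\phi_0$, and

$$Uu=u-\langle u,\phi_0\rangle\frac{1+\phi_0}{1+\cos t}\qquad\text{for }u\perp1. \tag{8}$$

(a) Let $A_r$ act on coordinate $r$, and put $\mathbf A=\sum_rA_r$. If $g$ has order at most $q+1$, then

$$\|\mathbf Ag\|^2\le d\sum_r\|A_rg\|^2\le d(q+1)\|g\|^2 ,$$

because $A_r$ has norm one and annihilates the terms with $j_r=0$. The adjoint $\mathbf A^*$ raises the order by at most one. By duality, it obeys the same bound on functions of order at most $q$. Since $\mathbf U=\exp\{t(\mathbf A^*-\mathbf A)\}$ has a skew-symmetric generator, $\|\mathbf Ug-g\|\le t\|(\mathbf A^*-\mathbf A)g\|$, and (a) follows.

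(b) The operator $U^*TU$ has the eigenpair $(\mu_0,1)$, and so preserves $1^\perp$. For $u\perp1$, use (8) and $|\langle u,\phi_0\rangle|\le\mu_0^{-1/2}\|T^{1/2}u\|$ to get $\|T^{1/2}Uu\|\le C\|T^{1/2}u\|$. Since $w_j\ge1$ for $j\ge1$, Lemma 3(b) gives

$$U^*TU\preceq\mu_0\sum_{j\ge0}(C\gamma)^{w_j}p_j\otimes p_j .$$

The coefficient at $j=0$ is now exactly $\mu_0$. Take the $d$th tensor power.

(c) By (8) and Lemma 3(c), $\|Up_j\|_\theta^2\le C_j\gamma^{-w_j}$ for $j\ge1$, while $\|Up_0\|_\theta^2=1/\mu_0$. For $j\ge1$, the function $Up_j$ is orthogonal to the eigenfunction $\phi_0$ in $L_2(Q)$, and hence also in the RKHS. So terms $\mathbf Up_{\boldsymbol j}$ with different supports are orthogonal in the RKHS. Each support carries at most $J^w$ terms, and the Cauchy–Schwarz inequality within each support gives the bound. ∎

The next lemma bounds the smallest eigenvalue of $\mathbf R$ on one event that serves all scales. Its decoupling step is the standard argument for Gram matrices [24, Section 5.5]; see also [13]. Put $\gamma_d=(\log d)^2/d$.

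**Lemma 5.** *Fix an integer $q\ge1$ and $\delta>0$, and let $n\le d^{q-\delta}$. With probability tending to one, simultaneously for all $\theta>0$,*

$$\lambda_{\min}(\mathbf R)\ge\begin{cases}c\,\mu_0^d(\gamma d)^q,&\gamma\le\gamma_d,\\ 1/2,&\gamma>\gamma_d.\end{cases}$$

*Proof.* Let $D=\binom dq$ and $z_i=(\prod_{r\in S}p_1(X_{ir}))_{|S|=q}\in\mathbb R^D$. These vectors do not depend on $\theta$. They satisfy $\mathbb Ez_iz_i'=\mathbf I$ and $|z_i|^2\le CD$. Let $Z$ have rows $z_i'$, and let $\Delta$ be the off-diagonal part of $ZZ'/D$.

By Hoeffding's inequality, with probability tending to one every $X_i$ has at least $cd$ coordinates with $p_1(X_{ir})^2\ge1/2$. On this event $\min_i|z_i|^2\ge cD$.

To bound $\Delta$ we use two published inequalities.

- For independent positive semidefinite matrices $M_i$ of size at most $n$, $\ \mathbb E\|\sum M_i\|\le2\|\sum\mathbb EM_i\|+C\log(2n)\,\mathbb E\max_i\|M_i\|$ [23].
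- For a multilinear polynomial of degree $q$ in independent, centered, uniformly bounded variables of variance one, the $L_{2b}$ norm is at most $C_{b,q}$ times the $L_2$ norm [16].

Applied conditionally on $z_l$, the second gives $\mathbb E\max_{i\ne l}\langle z_i,z_l\rangle^2\le C_bn^{2/b}D$ for every integer $b\ge1$. Averaging over a uniformly random set $I$ of rows gives

$$\mathbb E\|\Delta\|\le4D^{-1}\max_I\mathbb E\|Z_IZ_{I^c}'\| .$$

Condition on $Z_{I^c}$ and apply the first inequality to $M_i=Z_{I^c}z_iz_i'Z_{I^c}'$, $i\in I$. Their conditional means have norm at most $D(C+\|\Delta\|)$. We obtain

$$(\mathbb E\|\Delta\|)^2\le C_b\frac nD\big\{1+\mathbb E\|\Delta\|+n^{2/b}\log(2n)\big\}.$$

For large $b$ this forces $\mathbb E\|\Delta\|\to0$. Hence $ZZ'\succeq cD\,\mathbf I$ with probability tending to one.

Suppose that $\gamma\le\gamma_d$, and put $W_i=\prod_r\phi_0(X_{ir})$. Take the tensor power of Lemma 3(e) and keep only the terms of order $q$. This gives

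$$\mathbf R\succeq c\,\mu_0^d\gamma^q\operatorname{diag}(W)\,ZZ'\operatorname{diag}(W). \tag{9}$$

Let $Q_i$ be the empirical law of the $d$ coordinates of $X_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one every $Q_i$ is within $d^{-1/4}$ of $Q$ in Kolmogorov distance, and hence in the 1-Wasserstein distance. Lemma 3(a) and $\int\phi_0^2\,dQ=1$ show that $\int\log\phi_0\,dQ=O(\gamma^2)$, and that $\log\phi_0$ has $\nu_0$-Hölder constant $O(\gamma)$. Therefore

$$|\log W_i|=d\Big|\int\log\phi_0\,dQ_i\Big|\le Cd\gamma\,(\gamma+d^{-\nu_0/4}).$$

This tends to zero uniformly in $i$ and in $\gamma\le\gamma_d$. With (9), it proves the first case.

For the second case, with probability tending to one every pair of design points differs by at least $1/4$ in at least $cd$ coordinates. By (6), all off-diagonal entries of $\mathbf R$ are then at most $e^{-c(\log d)^2}$ in absolute value whenever $\gamma>\gamma_d$. Since $n$ is polynomial in $d$, the claim follows. ∎

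Together, the last two lemmas confine every fit to a neighborhood of $V_w$.

**Lemma 6.** *Fix $w>0$ and $\delta>0$, and let $n\le d^{w-\delta}$. Let $\Theta=(0,\infty)$ if $w$ is an integer. Otherwise let $\Theta=\{\theta:\gamma\ge c_0/d\}$ for a fixed $c_0>0$. Then*

$$\inf_{\theta\in\Theta,\ \rho\ge0}\|\hat f_{\theta,\rho}-f\|^2\ge E_w(f)-o_P(1).$$

*Proof.* Work on the event of Lemma 5 with $q=\lceil w\rceil$, and write $\hat f=\hat f_{\theta,\rho}$. For every $\rho\ge0$ we have $\|\hat f\|_\theta^2\le|y|^2/\lambda_{\min}(\mathbf R)$, and $|y|^2=O_P(n)$.

If $\gamma>\gamma_d$, then (6) gives $\mu_0^2\le\iint\kappa_\theta^2\,dQ\,dQ\le1-c\gamma_d$. Hence

$$\|\hat f\|^2\le\mu_0^d\|\hat f\|_\theta^2\le2|y|^2e^{-c(\log d)^2}=o_P(1).$$

If $\gamma\le\gamma_d$, let $\Pi$ be the orthogonal projection onto $V_w$ and put $g=\mathbf U^*\hat f$. The unit ball of the RKHS is the image of the $L_2$ unit ball under $(T^{\otimes d})^{1/2}$. So Lemmas 4(b) and 5 give

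$$\|g-\Pi g\|^2\le C\mu_0^d\gamma^w\|\hat f\|_\theta^2\le C\frac{|y|^2}{d^w}(\gamma d)^{w-q}.$$

The last factor is bounded on $\Theta$, so this is $O_P(d^{-\delta})$. The function $\Pi g$ has order at most $q$. By Lemma 4(a),

$$\|\hat f-\Pi g\|\le\|g-\Pi g\|+C\gamma_d\sqrt d\,\|\hat f\| .$$

In both cases $\operatorname{dist}(\hat f,V_w)\le\xi_d(1+\|\hat f\|)$, where $\xi_d=o_P(1)$ does not depend on $\theta$ or $\rho$. It follows that

$$E_w(f)^{1/2}\le(1+\xi_d)\|\hat f-f\|+\xi_d(1+\|f\|).$$

Since $\|f\|$ is bounded, this proves the lemma. ∎

We turn to the upper bounds. Put $\lambda=\rho/n$. Let $\mu_{\boldsymbol j}=\prod_r\mu_{j_r}$ and $\phi_{\boldsymbol j}=\bigotimes_r\phi_{j_r}$, and define the maximal leverage

$$N(\lambda)=\sup_x\sum_{\boldsymbol j}\frac{\mu_{\boldsymbol j}}{\mu_{\boldsymbol j}+\lambda}\,\phi_{\boldsymbol j}(x)^2 .$$

Since $K_\theta(x,x)=1$, we always have $N(\lambda)\le1/\lambda$. The second line of (4) needs a much smaller bound.

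**Lemma 7.** *If $\nu\ge3/2$, $\gamma=d^{-2}$ and $\lambda=d^{-2m-1}/\log d$, then $N(\lambda)\le Cd^m\log d$ for large $d$.*

*Proof.* Fix the support $S$ of $\boldsymbol j$, with $|S|=q$. By Lemma 3(a), $\prod_{r\notin S}\phi_0(x_r)^2\le C$. Also $\mu_{\boldsymbol j}\le\prod_{r\in S}\mu_{j_r}$.

For $q\ge m+1$, bound the ratio by $\mu_{\boldsymbol j}/\lambda$. By Lemma 3(a), all these supports together contribute at most

$$\frac C\lambda\sum_{q\ge m+1}(Cd\gamma)^q\le Cd^m\log d .$$

Now let $q\le m$. By Lemma 3(d), the indices with all $j_r<\nu$ contribute at most $C$ per support. For the other indices, bound the ratio by $(\mu_{\boldsymbol j}/\lambda)^{1/2}$. Lemma 3(b) and (d) give $\sum_{j\ge1}\mu_j^{1/2}\phi_j^2\le C\gamma^{1/2}$, and at least one coordinate contributes the smaller factor $C\gamma^{3/4}$. The total per support is at most

$$C\lambda^{-1/2}\gamma^{(q-1)/2+3/4}=Cd^{m-q}\sqrt{\log d}.$$

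There are at most $d^q$ supports of size $q$, and the bound follows. ∎

**Lemma 8.** *Fix $w\ge0$ and $\delta'>0$. Let $\gamma\le1/d$ and $\lambda=\gamma^w/\log d$. If $n$ is at most polynomial in $d$ and $N(\lambda)\le nd^{-\delta'}$, then*

$$\|\hat f_{\theta,n\lambda}-f\|^2\le\sum_{w(\boldsymbol j)>w}c_{\boldsymbol j}^2+o_P(1).$$

*Proof.* Let $f_\lambda$ minimize $\|f-h\|^2+\lambda\|h\|_\theta^2$. Let $g$ be the part of the expansion of $f$ with $w(\boldsymbol j)\le w$ and $\max_rj_r\le J$. Since $\mu_0^d\ge c$, Lemma 4(a) and (c) give

$$\|f-f_\lambda\|^2\le\|f-\mathbf Ug\|^2+\lambda\|\mathbf Ug\|_\theta^2\le\|f-g\|^2+Cd^{-1/2}+C_J/\log d .$$

Let $d\to\infty$ and then $J\to\infty$. By Assumption 3, $f_\lambda$ satisfies the asserted bound.

It remains to show that $\|\hat f-f_\lambda\|=o_P(1)$, for which we use the standard random-design decomposition [9]. On the RKHS, write $K_x=K_\theta(x,\cdot)$, let $\Sigma=\mathbb EK_X\otimes K_X$, and let $\hat\Sigma$ be its empirical version. Then

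$$\hat f-f_\lambda=(\hat\Sigma+\lambda)^{-1}\zeta,\qquad\zeta=\frac1n\sum_i(Y_i-f_\lambda(X_i))K_{X_i}-\lambda f_\lambda,\qquad\mathbb E\zeta=0 .$$

The vectors $u_i=(\Sigma+\lambda)^{-1/2}K_{X_i}$ have squared norm at most $N=N(\lambda)$. Since $\mu_0^d\ge\lambda$ for large $d$, we have $1/2\le\|\mathbb Eu_i\otimes u_i\|\le1$. Under these two conditions, Bernstein's inequality with intrinsic dimension ([14] and [22, Chapter 7]) gives

$$\mathbb P\Big\{\Big\|\frac1n\sum_iu_i\otimes u_i-\mathbb Eu_1\otimes u_1\Big\|>\frac12\Big\}\le CNe^{-cn/N}\longrightarrow0 .$$

Outside this event, $\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/2$, and so $\|\hat f-f_\lambda\|^2\le4\|(\Sigma+\lambda)^{-1/2}\zeta\|_\theta^2$. The right-hand side has mean at most $4N\,\mathbb E(Y-f_\lambda(X))^2/n\le4N\,\mathbb EY^2/n$, which tends to zero. ∎

*Proof of Theorem 3.* (i) For $\nu<1$, the choice (4) has $\gamma=1/d$ and $\lambda=\gamma^m/\log d$, so $N(\lambda)\le d^m\log d$. Apply Lemma 8 with $w=m$ and $\delta'=\delta/2$. Capped degrees are integers in this case, so the sum in that lemma equals $E_{m+1}(f)$.

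For $\nu\ge3/2$, the choice (4) has $\gamma=d^{-2}$ and $\lambda=\gamma^{m+1/2}/\log d$. Apply Lemmas 7 and 8 with $w=m+1/2$. Capped degrees are now multiples of $1/2$, so the sum again equals $E_{m+1}(f)$.

(ii) This is Lemma 6 with the integer $w=m+1$. The consistency criterion follows from (i) and (ii). ∎

*Proof of Theorem 4.* (i) Let $m=\lfloor\alpha\rfloor$. The number $E_{m+1}(f)$ does not depend on $d$. It vanishes exactly when $w(f)<m+1$, that is, when $\alpha>\lfloor w(f)\rfloor$. Apply Theorem 3.

(ii) Put $w=w(f)$, so that $\alpha\ne w$. If $\alpha<w$, Lemma 6 bounds the risk below by $E_w(f)-o_P(1)$, and $E_w(f)>0$. If $\alpha>w$, take $\gamma=1/d$ and $\lambda=d^{-w}/\log d$. Then $N(\lambda)\le d^w\log d$, and Lemma 8 gives consistency. ∎
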